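# A Short Proof of Global Convergence for Tabular Softmax Policy Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that exact policy gradient and natural policy gradient ascent, with tabular softmax policies, converge in value to a global optimum. It covers countable Markov decision processes with bounded rewards that are discounted or have a bounded horizon, and it allows any initial state distribution. The step sizes must have an infinite sum and, for the ordinary gradient, be bounded. For finite problems, the proof extends to unbiased gradient estimates of bounded variance with the usual decaying step sizes. Thomas (2012) asserted convergence for a wider class of policy parameterizations, and we show that it can fail in that class. Finally, under his regularity assumptions, we obtain his average reward theorem for biased natural actor-critics from one use of the product rule.

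## 1. Introduction

We give short proofs of the two main results of Thomas (2012). The first, and our focus, is that ascending the policy gradient or the natural policy gradient reaches global optimality in discrete problems. His argument shows that the gradient is non-zero at suboptimal parameters. This does not settle convergence, because the parameters can run off to infinity.

We prove convergence for tabular softmax policies, the parameterization that he names. The main idea is to track $e^{-\theta}$ instead of $\theta$. In this variable, all of the actions at a state share one step size, up to bounded factors, and a few lines show that these step sizes have an infinite sum. This replaces the case analysis in the standard proof (Agarwal et al., 2021). It also removes that proof's assumption that every state has positive initial probability, which answers the question in their Remark 5.1.

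Theorem 1 treats exact gradients on countable problems, and Theorem 2 treats unbiased, bounded-variance estimates on finite problems. Section 6 shows why a restriction on the parameterization is needed.

Thomas's second result is a condition under which the biased natural actor-critics follow the average reward natural gradient. Theorem 3 proves it for general differentiable parameterizations, without using his lemma.

## 2. Problem

Let $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,d_0,\gamma)$ be a Markov decision process (MDP) with countable $\mathcal S$ and $\mathcal A$ and with $|\mathcal R^a_s|\le r_{max}$. We assume that either $\gamma<1$, or $\gamma=1$ and every episode ends within $T$ steps. Put $L=1/(1-\gamma)$ in the first case and $L=T$ in the second. The absorbing state that follows termination is left out of all sums, and functions of the state are zero there.

The *reachable* states form the smallest set that contains the support of $d_0$ and contains $s'$ whenever it contains an $s$ with $\gamma\mathcal P^a_{ss'}>0$ for some $a$. Other states do not affect the return, so we discard them until Section 7.

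For a policy $\pi$, let $V^\pi$ and $Q^\pi$ be its value functions. The objective is $J(\pi)=\sum_s d_0(s)V^\pi(s)$, and $V^*(s)=\sup_\pi V^\pi(s)$. The discounted visit count, $D^\pi(s)=\sum_t\gamma^t\Pr(s_t=s\mid\pi)$, is at most $L$ and satisfies

$$D^\pi(s')=d_0(s')+\gamma\sum_{s,a}D^\pi(s)\,\pi(s,a)\,\mathcal P^a_{ss'}.\tag{1}$$

For a bounded function $U$ of the state, define $A_U(s,a)=\mathcal R^a_s+\gamma\sum_{s'}\mathcal P^a_{ss'}U(s')-U(s)$. Along a trajectory the $U$ terms telescope, which gives the performance difference identity (Kakade & Langford, 2002):

$$V^\pi(s)-U(s)=\mathrm E\Big[\sum_{t\ge0}\gamma^tA_U(s_t,a_t)\,\Big|\,s_0=s,\pi\Big].\tag{2}$$

The advantage function is $A^\pi=A_{V^\pi}=Q^\pi-V^\pi$. It satisfies $|A^\pi|\le 2Lr_{max}$ and $\sum_a\pi(s,a)A^\pi(s,a)=0$.

## 3. Policy Gradient

The tabular softmax policy is $\mu_\theta(s,a)=e^{\theta(s,a)}/\sum_b e^{\theta(s,b)}$. We start from any $\theta_0$ for which the denominators are finite. For this parameterization, the policy gradient theorem (Sutton et al., 2000) reads

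$$\frac{\partial J(\mu_\theta)}{\partial\theta(s,a)}=D^{\mu_\theta}(s)\,\mu_\theta(s,a)\,A^{\mu_\theta}(s,a).\tag{3}$$

A natural actor-critic instead moves along the vector $w$ fitted by its critic (Kakade, 2002). With $\psi_{sa}=\nabla\log\mu_\theta(s,a)$, state features $\phi$, and state weights $\nu$, the critic's solution satisfies

$$\sum_{s,a}\nu(s)\,\mu_\theta(s,a)\big[Q^{\mu_\theta}(s,a)-w\cdot\psi_{sa}-v\cdot\phi(s)\big]\psi_{sa}=0.\tag{4}$$

Thomas's unbiased algorithms, in the limit in which he calls them unbiased, solve Equation 4 exactly with $\nu=D^{\mu_\theta}$, which is positive by Equation 1. For softmax policies, coordinate $(s,a)$ of Equation 4 says that $w(s,a)-\sum_b\mu_\theta(s,b)w(s,b)=A^{\mu_\theta}(s,a)$. Adding a constant to $\theta(s,\cdot)$ does not change the policy, so we may take $w=A^{\mu_\theta}$.

Write $\pi_k=\mu_{\theta_k}$, and let $V_k$, $A_k$, and $D_k$ belong to $\pi_k$. Both algorithms have the form $\theta_{k+1}=\theta_k+\alpha_kg_k$, where

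$$g_k(s,a)=\begin{cases}D_k(s)\,\pi_k(s,a)\,A_k(s,a)&\text{for policy gradient (PG),}\\ A_k(s,a)&\text{for natural policy gradient (NPG).}\end{cases}$$

Each step is bounded, so the softmax denominators remain finite.

Agarwal et al. (2021) proved that PG converges globally on finite discounted MDPs, given a strictly positive $d_0$ and a small constant step size. They divide the actions by the sign of the limiting advantage, and then follow the parameters of each class through a long chain of lemmas. They also proved an $O(1/k)$ rate for NPG using a relative entropy potential. Mei et al. (2020) built a rate for PG on the asymptotic result. Liu et al. (2024) showed that PG improves the values for every step size, and reused the same chain of lemmas for step sizes bounded away from zero.

For sampled gradients and constant step sizes, Mei et al. (2024) proved global convergence on bandits. Robertson et al. (2025) extended this to finite-horizon MDPs, using the fact that every action is sampled infinitely often.

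We borrow several ingredients from this work. The outline of our proof, which is to show that the values increase and then rule out a positive limiting advantage, is that of Agarwal et al. So are the conservation of $\sum_a\theta(s,a)$ and the bound on the NPG normalizer. Part (ii) of our Lemma 1 is a deterministic counterpart of the exploration property of Robertson et al., and its last step parallels Lemma 1 of Mei et al. (2024). Reciprocal potentials for bandit policy gradient appear in Walton (2020). Our contribution is the proof of Lemma 1 through $e^{-\theta}$, and its consequences.

## 4. Convergence

**Theorem 1.** *Consider an MDP as in Section 2 with tabular softmax policies. Let $\alpha_k\ge0$ and $\sum_k\alpha_k=\infty$, and for PG let $\{\alpha_k\}$ be bounded. Then, for both PG and NPG, $V_k(s)$ increases to $V^*(s)$ at every reachable state, and $J(\pi_k)\to\sup_\pi J(\pi)$.*

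These conditions include Thomas's schedules, which also have $\sum_k\alpha_k^2<\infty$. We need one lemma, which concerns a single state.

**Lemma 1.** *Let $x_k:\mathcal A\to\mathbb R$, $Z_k=\sum_ae^{x_k(a)}$, and $p_k=e^{x_k}/Z_k$, with $Z_0<\infty$. Suppose that*

$$x_{k+1}(a)=x_k(a)+c_k\,p_k(a)\,u_k(a),\qquad\sum_ap_k(a)u_k(a)=0,$$

*where $c_k\ge0$ and $u_k(a)$ are uniformly bounded and $\sum_kc_k=\infty$. Then, for every $a$,*

$$\text{(i)}\ \ \liminf_k u_k(a)\le0,\qquad\qquad\text{(ii)}\ \ \sum_kc_k\,p_k(a)=\infty.$$

*Proof.* Put $h_k=c_k/Z_k$, so that $x_{k+1}(a)-x_k(a)=h_ke^{x_k(a)}u_k(a)$. These increments are bounded in absolute value by some $m$. The mean value theorem therefore gives

$$e^{-x_{k+1}(a)}=e^{-x_k(a)}-\kappa_k(a)\,h_k\,u_k(a),\qquad e^{-m}\le\kappa_k(a)\le e^m.\tag{5}$$

We claim that $\sum_kh_k=\infty$. If not, Equation 5 gives an $M\ge0$ such that $e^{-x_k(b)}\le e^{-x_0(b)}+M$ for all $k$ and $b$. Hence

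$$x_0(b)-x_k(b)\le e^{x_0(b)-x_k(b)}-1\le Me^{x_0(b)}.$$

At each step, the increments are absolutely summable over the actions and sum to zero. So

$$x_k(a)-x_0(a)=\sum_{b\ne a}\big(x_0(b)-x_k(b)\big)\le MZ_0.$$

Thus $Z_k\le Z_0e^{MZ_0}$, and $\sum_kc_k=\sum_kh_kZ_k<\infty$. This contradiction proves the claim.

If (i) failed, Equation 5 would drive the positive quantity $e^{-x_k(a)}$ to $-\infty$. If (ii) failed, $x_k(a)$ would be bounded in $k$, and $h_k=c_kp_k(a)e^{-x_k(a)}$ would be summable. □

*Proof of Theorem 1.* In both algorithms, $g_k(s,a)$ is a non-negative multiple of $A_k(s,a)$. Hence

$$\sum_a\pi_k(s,a)e^{\alpha_kg_k(s,a)}A_k(s,a)\ge\sum_a\pi_k(s,a)A_k(s,a)=0.$$

The left side is a positive multiple of $\sum_a\pi_{k+1}(s,a)A_k(s,a)$. So, in Equation 2 with $\pi=\pi_{k+1}$ and $U=V_k$, every term has non-negative expectation. Keeping only the first gives

$$V_{k+1}(s)-V_k(s)\ge\sum_a\pi_{k+1}(s,a)A_k(s,a)\ge0.\tag{6}$$

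Thus $V_k$ increases to a bounded limit $V_\infty$, and $A_k\to A_\infty:=A_{V_\infty}$ by dominated convergence.

It suffices to show that $A_\infty\le0$. Equation 2 then gives $V^\pi\le V_\infty$ for every $\pi$, so $V_\infty=V^*$, and averaging over $d_0$ gives the claim about $J$.

*PG.* Lemma 1 applies to $x_k=\theta_k(s,\cdot)$, $u_k=A_k(s,\cdot)$, and $c_k=\alpha_kD_k(s)$ at each state where $\sum_k\alpha_kD_k(s)=\infty$. By Equation 1, this condition holds on the support of $d_0$. If it holds at $s$ and $\gamma\mathcal P^a_{ss'}>0$, then it holds at $s'$, because Equation 1 and part (ii) give

$$\sum_k\alpha_kD_k(s')\ge\gamma\mathcal P^a_{ss'}\sum_k\alpha_kD_k(s)\pi_k(s,a)=\infty.$$

So it holds at every reachable state, and part (i) gives $A_\infty\le0$.

*NPG.* Fix $s$ and write $\pi_{k+1}(s,a)=\pi_k(s,a)e^{\alpha_kA_k(s,a)}/N_k$. By Jensen's inequality and Equation 6,

$$1/N_k=\sum_b\pi_{k+1}(s,b)e^{-\alpha_kA_k(s,b)}\ge e^{-\alpha_k(V_{k+1}(s)-V_k(s))}.$$

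Hence

$$\log\pi_{k+1}(s,a)-\log\pi_k(s,a)\ge\alpha_k\big[A_k(s,a)-V_{k+1}(s)+V_k(s)\big].$$

The bracket tends to $A_\infty(s,a)$. If this limit were positive, $\log\pi_k(s,a)$ would tend to $+\infty$, which is impossible. □

When $\mathcal A$ is finite, every pointwise limit point $\pi$ of $\{\pi_k\}$ satisfies $\sum_a\pi(s,a)A_\infty(s,a)=0$, and so is an optimal policy by Equation 2. Theorem 1 also covers Thomas's normalized steps, $\eta_kw_k/\|w_k\|$, whenever $\sum_k\eta_k=\infty$ and the norms are non-zero and bounded.

## 5. Estimated Gradients

The same argument tolerates noise.

**Theorem 2.** *In the setting of Theorem 1, let $\mathcal S$ and $\mathcal A$ be finite, and let $\theta_{k+1}=\theta_k+\alpha_k(g_k+\xi_k)$, where $g_k$ is the PG or NPG direction. Suppose that, given the past, $\xi_k$ has mean zero and second moment at most a constant $\sigma^2$. Let the step sizes be deterministic and non-negative, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then, almost surely, $V_k(s)\to V^*(s)$ at every reachable state.*

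We use a routine fact from stochastic approximation, which is proved in the appendix.

**Lemma 2.** *In the setting of Theorem 2, if $f$ has bounded and continuous first and second derivatives, then $f(\theta_k)-\sum_{j<k}\alpha_j\nabla f(\theta_j)\cdot g_j$ converges almost surely to a finite limit.*

*Proof of Theorem 2.* Take $f(\theta)=V^{\mu_\theta}(s)$. This is a rational function with no pole on the compact set of policies, composed with the softmax, so Lemma 2 applies. Equation 3, with $d_0$ concentrated at $s$, shows that $\nabla f(\theta_j)\cdot g_j\ge0$. The sum in Lemma 2 is therefore non-decreasing, and it is bounded because $f$ is. So $V_k(s)$ converges almost surely. As before, it remains to show that $A_\infty\le0$.

For NPG, take $f(\theta)=\log\mu_\theta(s,a)$, for which $\nabla f(\theta_j)\cdot g_j=A_j(s,a)$. Since $f\le0$, the partial sums of $\sum_j\alpha_jA_j(s,a)$ are bounded above. Hence $A_\infty(s,a)\le0$.

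For PG, let $x_k=\theta_0(s,\cdot)+\sum_{j<k}\alpha_jg_j(s,\cdot)$, and let $p_k$ be its softmax. Lemma 2, applied to the coordinate functions, shows that $\theta_k(s,\cdot)-x_k$ is almost surely bounded. So, on almost every sample path, the ratios $\pi_k(s,a)/p_k(a)$ are bounded above and away from zero.

Wherever $\sum_k\alpha_kD_k(s)=\infty$, Lemma 1 now applies with $c_k=\alpha_kD_k(s)$ and $u_k(a)=A_k(s,a)\pi_k(s,a)/p_k(a)$. It gives $A_\infty(s,a)\le0$ and $\sum_k\alpha_kD_k(s)\pi_k(s,a)=\infty$. The induction over reachable states is unchanged. □

## 6. Other Parameterizations

Thomas allows any parameterization with two properties. First, every state-action pair is visited infinitely often. Second, for any $\theta$, $s$, and $a\ne\hat a$, some direction in parameter space moves probability from $\hat a$ to $a$ at $s$ and changes nothing else.

What his argument establishes in this generality, that stationary points are globally optimal, follows at once from Equation 2. By the policy gradient theorem, the derivative of $J$ in such a direction is a positive multiple of $Q^{\mu_\theta}(s,a)-Q^{\mu_\theta}(s,\hat a)$. A zero gradient therefore forces $A^{\mu_\theta}=0$, and then every policy has the same value as $\mu_\theta$.

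Convergence to an optimum, however, is false in this generality. Consider a one-step problem with two actions, whose rewards are 1 and 0. Let $\theta=(x,y)$, and select the first action with probability

$$p(x,y)=\frac{1-\tfrac12e^{-y^2}}{1+e^{-x}}.$$

Here $J=p$ is smooth with bounded derivatives, and it takes every value in $(0,1)$. Since $\partial p/\partial x>0$, the second property holds.

Start at $y=0$, where $\partial p/\partial y=0$. The gradient has no $y$ component, and neither does the minimum-norm natural gradient, which is parallel to it. So $p$ increases but stays below $1/2$. Both actions are taken infinitely often, yet the return never reaches half of the optimum.

## 7. Analysis of Biased Algorithms

We now allow any parameterization $\mu_\theta$, and sums may be read as integrals. Let $\gamma<1$. As Thomas does, we assume that each $\mu_\theta$ has a limiting state distribution $\bar d_\theta$, that $\mu_\theta$ and $\bar d_\theta$ are differentiable in $\theta$, and that derivatives pass through the sums.

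The average reward is $\bar J(\theta)=\sum_{s,a}\bar d_\theta(s)\mu_\theta(s,a)\mathcal R^a_s$. Its natural gradients are the solutions of $Fw=\nabla\bar J(\theta)$, where $F=\sum_{s,a}\bar d_\theta(s)\mu_\theta(s,a)\psi_{sa}\psi_{sa}^\top$. The biased algorithms solve Equation 4 with $\nu=\bar d_\theta$.

**Theorem 3.** *Under these assumptions, the biased direction $w$ satisfies*

$$\nabla\bar J(\theta)=Fw+(1-\gamma)\sum_sV^{\mu_\theta}(s)\,\nabla\bar d_\theta(s).$$

*Thus $w$ is an average reward natural gradient if and only if $\sum_sV^{\mu_\theta}(s)\nabla\bar d_\theta(s)=0$.*

*Proof.* Hold $Q=Q^{\mu_\theta}$ and $V=V^{\mu_\theta}$ fixed. Each reward is $Q(s,a)$ minus $\gamma$ times the expected value of $V$ at the next state. In the stationary chain of any $\mu_{\theta'}$, the next state has the same distribution as the current one, so

$$\bar J(\theta')=\sum_s\bar d_{\theta'}(s)\Big[\sum_a\mu_{\theta'}(s,a)Q(s,a)-\gamma V(s)\Big].$$

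Apply the product rule at $\theta'=\theta$, where the bracket equals $(1-\gamma)V(s)$. Differentiating $\bar d_{\theta'}$ gives the last term of the identity. Differentiating the bracket gives $\sum_{s,a}\bar d_\theta(s)\mu_\theta(s,a)Q(s,a)\psi_{sa}$. This equals $Fw$ by Equation 4, because $\sum_a\mu_\theta(s,a)\psi_{sa}=0$. □

The "if" direction is Thomas's theorem. The underlying gradient identity is due to Baxter & Bartlett (2001, Proposition 1), for finite chains with state-dependent rewards. Their proof is already brief, and our only saving over it is to use stationarity before differentiating, so that the balance equations are never differentiated. Compared with Thomas's proof, we avoid derivatives of value functions, the average reward policy gradient theorem, and the inverse of $F$.

## 8. Discussion and Conclusion

We have reduced the global convergence of tabular softmax PG to one lemma about a single state. That lemma excludes a lasting positive advantage and also carries exploration from each state to its successors, so no exploration assumption is needed. For NPG, one inequality suffices.

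These results are asymptotic. Unlike the NPG analysis of Agarwal et al. (2021), they give no rate, and PG can take exponential time even from a uniform initial distribution (Li et al., 2021). Our PG step sizes must be bounded, whereas Liu et al. (2024) allow unbounded ones when $d_0$ is strictly positive. When several policies are optimal, we do not show that the iterates settle on one of them. Lastly, the variance bound in Theorem 2 is an assumption on the estimator, and natural gradient estimates that divide by action probabilities need not satisfy it.

## Appendix: Proof of Lemma 2

By Taylor's theorem, there is a constant $C$ such that

$$f(\theta_{k+1})-f(\theta_k)-\alpha_k\nabla f(\theta_k)\cdot g_k=\alpha_k\nabla f(\theta_k)\cdot\xi_k+\epsilon_k,\qquad|\epsilon_k|\le C\alpha_k^2\|g_k+\xi_k\|^2.$$

The terms $\alpha_k\nabla f(\theta_k)\cdot\xi_k$ are martingale differences with summable variances, so their series converges almost surely. Because $g_k$ is uniformly bounded, $\sum_k\mathrm E|\epsilon_k|<\infty$, so $\sum_k\epsilon_k$ also converges almost surely. Summing over $k$ completes the proof. □
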